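# A Sharp Threshold for PAC Identifiability in Federated Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

London (2020) showed that the server of a federated recommender can learn a client's private linear model from noisy updates in $O(\tau^{-2})$ interactions, where $\tau$ is the model's margin. We determine the best possible dependence on $\tau$ for adaptive servers that send item vectors of norm at most $M$ and request one gradient step at a time. The target is the model held before the attack, which has norm between $1/2$ and $1$ and dimension at least two. For the log loss with step size $\alpha$, and all other parameters fixed, the optimal number of interactions is $\Theta(\tau^{-2})$ if $\alpha M^2<8$, $\Theta(\tau^{-1})$ if $\alpha M^2=8$, and $\Theta(\log(1/\tau))$ if $\alpha M^2>8$. If the server may also request two steps, then $O(\log(1/\tau))$ interactions suffice for every $\alpha$ and $M$.

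## 1 Introduction

Federated learning lets a service train a model while its users' data stay on their devices. When the service is personalized, part of the model stays there too. In a federated recommender, the server maintains a vector for each item, and each client maintains a private vector describing its user. The client trains both, but reports only the changes to the item vectors, with noise added.

London [12] asked whether the server can recover the predictions of the private vector from these reports, and named this property *PAC identifiability*. London's attack sets every item vector to zero. This freezes the private vector and turns each report into a noisy multiple of it. Averaging $O(\tau^{-2})$ reports then recovers all predictions whose margin exceeds $\tau$.

A server could instead send nonzero vectors, adapt to the replies, and steer the private vector to a position where it is easier to observe. We determine how much this helps. The answer depends on
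$$\Lambda\triangleq\alpha\kappa M^2,$$
where $\alpha$ is the step size, $\kappa$ is the maximum curvature of the loss, and $M$ bounds the norm of the vectors sent. For a class of smooth convex losses that includes the log loss ($\kappa=1/4$), with one gradient step per interaction, we prove the following rates as $\tau\to0$.

| Regime | Optimal number of interactions | Optimal attack |
|---|---|---|
| $\Lambda<2$ | $\Theta(\tau^{-2})$ | freeze the model and average |
| $\Lambda=2$ | $\Theta(\tau^{-1})$ | enlarge the model and reflect it repeatedly |
| $\Lambda>2$ | $\Theta(\log(1/\tau))$ | repeatedly magnify the estimation error |

Thus London's rate is optimal exactly when the client's gradient step is strictly inside its stability limit. Beyond that limit, or with a second local step, it can be improved exponentially. The faster attacks can also restore the client's model, so they satisfy London's original definition as well.

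**Note.** *All proofs are in Appendix A.*

### 1.1 Related Work

Our protocol and success criterion come from London [12], who proves only upper bounds. Kanani et al. [11] show that a model fine-tuned after federated training has ended is not PAC identifiable; that model takes no part in the protocol. We know of no published lower bound for London's protocols. Gradient leakage in federated matrix factorization was studied by Chai et al. [5], and malicious choices of the global model have been used to extract training examples [3, 8].

Limits on reconstruction from differentially private outputs were proved by Balle et al. [2]. Cairney-Leeming et al. [4] establish a sharp transition as the privacy budget passes the data dimension. In those works the secret is a fixed record. Here each query changes the secret, and the transition occurs at the same place for every noise level.

Our lower bound uses co-coercivity of smooth convex gradients [1]. The resulting non-expansiveness of gradient descent also underlies algorithmic stability [9] and privacy amplification by iteration [7]. Our logarithmic attack borrows the idea of repeatedly magnifying an estimation error from feedback coding [10, 13, 14], whose connection to unstable systems is well known [6]. Yuceel et al. [15] recently used instability to recover the initial state of a linear system exponentially fast. In our setting the server must build the expanding dynamics from nonlinear gradient steps, without letting an inaccurate observation destroy the secret.

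## 2 Probing and the Local Model

Once the server can move the local model, we must say which model it has to learn. London's definition refers to the model after interaction. London's attacks never move the model, so the choice is immaterial for them. A general server, however, can overwrite the model with a vector of its own choosing (Appendix A.6), and knowing that vector says nothing about the user.

We therefore ask for the model held *before* interaction. By the triangle inequality, our lower bounds also apply to a server that identifies the final model while approximately preserving the client's predictions, with the two error rates added.

We also require the vectors sent by the server to obey the same norm bound as the real catalog. A client can check this condition, and all attacks in [12] satisfy it. The server is otherwise arbitrary: it may be adaptive, randomized and computationally unbounded.

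## 3 The Cost of PAC Identifiability in Recommendation

The catalog consists of $I$ vectors $v_i\in\mathbb R^k$ with $\|v_i\|\le M$. A client has a model $u\in\mathbb R^k$, which predicts $\operatorname{sgn}(u\cdot v_i)$, and labels $y_i\in\{\pm1\}$ for a set $\mathcal S$ of $N$ items. An interaction follows Protocol 1 of [12], with the noisy messages of its Equation 3.

> **Protocol 1 (one interaction).** The server sends vectors $\{z_i\}$ with $\|z_i\|\le M$, and a number of steps $R$. In each step, the client draws a uniform batch $\mathcal B\subseteq\mathcal S$ of size $B$ and simultaneously updates
> $$u\leftarrow u-\frac{\alpha}{B}\sum_{i\in\mathcal B}\ell'(y_i\,u\cdot z_i)\,y_iz_i,\qquad z_i\leftarrow z_i-\alpha\,\ell'(y_i\,u\cdot z_i)\,y_iu\quad(i\in\mathcal B).$$
> The client keeps the new $u$. It returns the change in each $z_i$, adding independent $\mathcal N(0,\sigma^2\mathrm{Id})$ noise to each nonzero change.

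We say that the client *clips* if it projects each item gradient onto a fixed ball about the origin. There is no clipping unless we say so. Two assumptions hold throughout.

**Assumption 1.** The fraction $p$ of positive labels lies in $(0,1/2)$, and the initial model satisfies $1/2\le\|u\|\le1$.

The first condition is London's. The second fixes the scale of the problem.

**Assumption 2.** The loss $\ell:\mathbb R\to\mathbb R_+$ is real analytic, with $-1\le\ell'<0$ and $0\le\ell''\le\ell''(0)$.

Write $a\triangleq-\ell'(0)$ and $\kappa\triangleq\ell''(0)$. Assumption 2 implies that $\kappa>0$, that $\ell''$ is not constant, and that $\ell'''(0)=0$. The log loss $\ell(z)=\ln(1+e^{-z})$ qualifies, with $a=1/2$ and $\kappa=1/4$.

We fix $\ell$ and public parameters $k\ge2$, $I\ge N\ge\max\{3,B\}$, $\alpha,\sigma>0$, $\epsilon\in[0,1)$ and $\delta\in(0,1/4]$. Unspecified constants may depend on these. A client has *margin* $\tau$ if initially at most $\epsilon I$ items satisfy $|u\cdot v_i|\le\tau$.

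**Definition 1.** Let $T_R^*(\tau)$ be the least $T$ such that, for every catalog, some server achieves the following with at most $T$ interactions of at most $R$ steps each. For every client with margin $\tau$ and initial model $u$, with probability at least $1-\delta$, it outputs $\hat u$ satisfying
$$\frac1I\sum_i\mathbb 1\{\operatorname{sgn}(\hat u\cdot v_i)\ne\operatorname{sgn}(u\cdot v_i)\}\le\epsilon .$$

Let $\rho\triangleq\tau/M$. Our main result is the following.

**Theorem 1.** *Under Assumptions 1 and 2, as $\rho\to0$,*
$$T_1^*(\tau)=\begin{cases}\Theta\!\left(\dfrac{2-\Lambda}{\rho^2}+\dfrac1\rho\right)&\text{if }\Lambda\le2,\\[2mm]\Theta\big(\ln(1/\rho)\big)&\text{if }\Lambda>2.\end{cases}$$
*The first estimate is uniform over all $M$ with $\Lambda\le2$. In the second, $M$ is fixed.*

The uniform estimate also locates the crossover between the two polynomial rates, at $2-\Lambda\asymp\rho$.

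## 4 Lower Bounds and Attacks

### 4.1 Stable Updates

Each message is $u$ multiplied by a slope $\ell'(y_i\,u\cdot z_i)$. In $T$ interactions, the server can drive $\|u\|$ up to order $\sqrt T$, after which it observes slopes very accurately. A bound that treats the messages separately therefore allows the total information to grow like $T^2$.

When $\Lambda<2$, this growth cannot occur. Whenever two candidate models produce different slopes, the gradient step moves them closer together. The sum of all squared slope differences is then bounded in terms of their initial distance, however long the attack lasts.

**Theorem 2.** *Under Assumptions 1 and 2, let $\rho\le1/10$ and $T=T_1^*(\tau)$.*

*(a) Suppose $\Lambda<2$. Let $n\le e^{(k-1)/8}$ be a positive integer with $\lfloor I/n\rfloor>\epsilon I$; the choice $n=1$ always qualifies. Then*
$$T\ \ge\ \frac{2-\Lambda}{288\,(1+\kappa\ell(0))}\cdot\frac{\sigma^2M^2\ln(n/\delta)}{B\,\alpha^2\tau^2}-\frac{\kappa}{2\alpha}.$$

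*(b) For every $\Lambda$, we have $T\max\{1,\Lambda-1\}^T\ge c/((1+\Lambda)\rho)$, where $c>0$ does not depend on $M$ or $\tau$.*

*Both bounds hold even if the server knows the client's dataset, and whether or not the client clips.*

For small $\tau$, Theorem 2 of [12], with its free parameter set to $(1-2p)/2$, uses
$$\frac{8\sigma^2M^2\ln(4I/\delta)}{B\,(\alpha(1-2p)\,a\,\tau)^2}$$
interactions. Take the log loss, $\Lambda\le1$, $p\le1/4$, $\epsilon<1/I$ and $k\ge1+8\ln I$. Then we may choose $n=I$, and for small $\tau$ the two bounds agree up to an absolute constant, logarithm included.

London also studies a client that makes one pass over its data per interaction. For that client, part (a) holds with its right-hand side multiplied by $B/N$. This matches Theorem 3 of [12] in the same sense.

### 4.2 Critical Updates

At $\Lambda=2$, consider a vector of norm $M$ orthogonal to the server's estimate of the model. To first order, the resulting gradient step *reflects* the estimation error and preserves its length. The server can therefore enlarge the model to norm $\sqrt T$ and measure the same error $T$ times, each time with standard deviation of order $T^{-1/2}$. Averaging gives accuracy of order $1/T$. Slightly below the threshold, the error survives for about $1/(2-\Lambda)$ measurements.

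**Theorem 3.** *Under Assumptions 1 and 2, suppose $\Lambda\le2$ and $\rho\le1/2$. With probability at least $1-\delta$, a server can find $\hat u$ with $\|\hat u-u\|\le\rho$ using*
$$O\big((2-\Lambda)\rho^{-2}+\rho^{-1}\big)$$
*one-step interactions, uniformly in $M$.*

### 4.3 Unstable Updates

When $\Lambda>2$, the same step lengthens the error. This suggests estimating the model coarsely, moving the estimate to the origin, magnifying what remains, and repeating.

An unstable gradient step is not injective, however, so a single bad estimate could merge different initial models permanently. We avoid this by composing gradient steps into injective maps of a small ball into itself, each of which expands near a chosen point. A bad estimate then costs only a bounded amount of progress, and a constant number of observations per stage suffices.

A second local step provides such maps for any step size. If the server sends zeros, the first step writes multiples of $u$ into the item vectors, and the second adds them back to $u$.

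**Theorem 4.** *Under Assumptions 1 and 2, fix $M$ and let $\rho\le1/2$. With probability at least $1-\delta$, a server can find $\hat u$ with $\|\hat u-u\|\le\rho$ using $O(\ln(1/\rho))$ interactions in either of these cases:*

*(a) $\Lambda>2$ and every interaction has one step, whether or not the client clips;*

*(b) $\Lambda$ is arbitrary and the server may request one or two steps.*

*The constant may depend on $M$ and on the clipping radius.*

Finally, the server can undo its interference.

**Proposition 1.** *For fixed $M$, the attacks of Theorems 3 and 4 can be extended, at a constant-factor cost, so that on success the client's final model is also within $\rho$ of its initial model.*

The estimate, the initial model and the final model then agree on every item with $|u\cdot v_i|>\tau$.

## 5 Discussion and Future Work

A client that enforces $\alpha\kappa M^2<2$ and uses each item at most once per interaction holds every server to London's rate in the worst case. If it allows $\alpha\kappa M^2>2$, no fixed amount of noise or item-gradient clipping prevents logarithmic identification. The protection concerns fine distinctions between models; predictions with large margin remain easy to learn.

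We have not optimized how our attacks depend on $k$, $N$ or $\delta$, and we count interactions rather than computation. We have not determined the behavior as $\Lambda$ approaches $2$ from above, nor whether the logarithmic bound is optimal with two steps. The hinge and negative margin losses considered in [12] fall outside Assumption 2.

## A Deferred Proofs

We write $D_r$ for the closed ball of radius $r$ about the origin, $e_1,\dots,e_k$ for the standard basis, and $F'$ for the Jacobian of a map $F$. Matrix norms are operator norms.

### A.1 Proof of Theorem 1

If $\|\hat u-u\|\le\rho$, then $\hat u$ and $u$ agree on every item with $|u\cdot v_i|>\tau$. Theorems 3 and 4(a) therefore give the upper bounds.

For $\Lambda\le2$, Theorem 2(b) gives $T=\Omega(1/\rho)$, and in particular $T\ge1$. Theorem 2(a) with $n=1$ gives $T+\kappa/(2\alpha)=\Omega((2-\Lambda)/\rho^2)$. Both estimates are uniform in $M$, and together they prove the first lower bound. For fixed $\Lambda>2$, take logarithms in Theorem 2(b). ∎

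### A.2 Proof of Theorem 2

Fix a dataset satisfying Assumption 1 and a server that uses $T$ interactions. The *transcript* consists of the server's randomness, the batches and the messages.

We first study a modified client that adds noise to every item in the batch, even if its change is zero. Let $P_u$ be the law of the transcript when this client starts at $u$.

**Lemma 1.** *Let $u,\tilde u\in D_1$, $d=\|u-\tilde u\|$ and $L=\max\{1,\Lambda-1\}$. Then $\mathrm{KL}(P_u\|P_{\tilde u})=O\big((1+\Lambda)^2T^2L^{2T}d^2\big)$, uniformly in $M$. If $\Lambda<2$, then also*
$$\mathrm{KL}(P_u\|P_{\tilde u})\le\frac{\alpha^2Bd^2}{\sigma^2}\cdot\frac{2(1+\kappa\ell(0))T+\kappa/\alpha}{2-\Lambda}.$$

*Proof.* Fix a transcript, which determines all batches and all vectors sent. Let $u_t$ and $\tilde u_t$ be the resulting trajectories from $u$ and $\tilde u$, and let $\Delta_t=u_t-\tilde u_t$. At step $t$, write
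$$w_i=y_iz_i,\qquad f_i=\ell'(u_t\cdot w_i)-\ell'(\tilde u_t\cdot w_i),\qquad s_t=\frac1B\sum_{i\in\mathcal B_t}f_i^2 .$$
Since $0\le\ell''\le\kappa$, we have $f_i\,(\Delta_t\cdot w_i)\ge f_i^2/\kappa$. Jensen's inequality gives $\|B^{-1}\sum_i f_iw_i\|^2\le M^2s_t$. Expanding $\Delta_{t+1}=\Delta_t-\alpha B^{-1}\sum_i f_iw_i$ yields
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\frac\alpha\kappa(2-\Lambda)s_t.\tag{1}$$

Convexity and nonnegativity give $-z\ell'(z)\le\ell(0)-\ell(z)\le\ell(0)$. Hence $\|u_{t+1}\|^2\le\|u_t\|^2+2\alpha\ell(0)+\alpha^2M^2$, and for $t\le T$,
$$\|u_t\|^2\le1+\frac\alpha\kappa\big(2\kappa\ell(0)+\Lambda\big)T.\tag{2}$$

The two message means for item $i$ differ by a vector of norm $\alpha\|\ell'(\tilde u_t\cdot w_i)\Delta_t+f_iu_t\|$. Clipping is 1-Lipschitz, so it cannot increase this norm. The batches have the same law under both hypotheses. The chain rule and the formula for the divergence between Gaussians give
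$$\mathrm{KL}(P_u\|P_{\tilde u})\le\frac{\alpha^2B}{\sigma^2}\,\mathbb E_u\sum_{t<T}\big(\|\Delta_t\|^2+s_t\|u_t\|^2\big).\tag{3}$$

If $\Lambda<2$, then (1) gives $\|\Delta_t\|\le d$ and $\sum_ts_t\le\kappa d^2/(\alpha(2-\Lambda))$. Substituting these bounds and (2) into (3) proves the second claim.

For any $\Lambda$, we have $s_t\le\kappa^2M^2\|\Delta_t\|^2=(\kappa\Lambda/\alpha)\|\Delta_t\|^2$. Since $1+\Lambda(\Lambda-2)=(\Lambda-1)^2$, inequality (1) gives $\|\Delta_t\|\le L^td$. The first claim now follows from (2) and (3). ∎

**Removing the modification.** Since $\ell'<0$, the modified and original clients behave identically unless the current model is exactly zero. We show that, for Lebesgue-almost every initial model, this has probability zero.

Given a transcript, each step applies to the model a real-analytic map $F$ that differs from the identity by a bounded function. By Brouwer's theorem $F$ is onto, so by Sard's theorem $\det F'$ is not identically zero. By analyticity its zero set is null, and $F$ is a local diffeomorphism elsewhere. Thus preimages of null sets under $F$ are null. For each transcript, then, only a null set of initial models ever reaches zero.

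The laws $P_u$ are mutually absolutely continuous, since they differ only in the means of nondegenerate Gaussians. Fubini's theorem, applied with any one of these laws, proves the assertion.

**The hard instance.** Choose a maximal subset of $\{\pm(k-1)^{-1/2}\}^{k-1}\times\{0\}$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, each member has inner product above $1/2$ with at most an $e^{-(k-1)/8}$ fraction of this cube. The subset therefore has at least $n$ members, $b_1,\dots,b_n$. Put $b_0=0$.

Let the catalog consist of the vectors
$$\frac{M(b_i-5\rho e_k)}{\sqrt{1+25\rho^2}},\qquad 1\le i\le n,$$
each repeated at least $\lfloor I/n\rfloor$ times. For $0\le j\le n$, let $u^{(j)}=\frac34e_k+5\rho b_j$. Its norm lies strictly between $1/2$ and $1$, and its inner product with the $i$th vector is
$$\frac{5\tau}{\sqrt{1+25\rho^2}}\Big(b_i\cdot b_j-\frac34\Big).$$
Since $\rho\le1/10$, this exceeds $\tau$ if $i=j$ and is below $-\tau$ otherwise.

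Perturb the $u^{(j)}$ to avoid the null set above, preserving these strict inequalities and keeping $\|u^{(j)}-u^{(0)}\|\le6\rho$. Write $P_j$ for the corresponding laws.

One wrong sign affects more than $\epsilon I$ items. Hence the events $A_j$ that the output succeeds for $u^{(j)}$ are disjoint. A successful server has $P_j(A_j)\ge1-\delta$ for every $j$, so some $j\ge1$ has $P_0(A_j)\le\delta/n$. By data processing and $\delta\le1/4$,
$$\mathrm{KL}(P_j\|P_0)\ge(1-\delta)\ln(n/\delta)-\ln2\ge\tfrac14\ln(n/\delta).$$
Lemma 1 with $d\le6\rho$ gives (a), and with $n=1$ it gives (b).

For the one-pass client, each item is used once per interaction, so every step uses the vectors as they were sent. The argument needed only that the law of the batches not depend on $u$. It therefore applies with $TN/B$ steps in place of $T$. ∎

### A.3 Tools for the Attacks

**Lemma 2.** *With probability at least $1-\delta/4$, the server can learn $\mathcal S$ and its labels in $O(1)$ one-step interactions that leave $u$ unchanged. This also holds with clipping.*

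*Proof.* Send zeros. A sampled item returns $y_i\theta$ plus noise, where $\theta$ is $\alpha au$ or its clipped version. In either case $\|\theta\|$ has a known positive lower bound.

After a sufficiently large constant number of interactions, with probability at least $1-\delta/4$, all $N$ items have appeared and each item's average message $\bar m_i$ is within $\|\theta\|/3$ of $y_i\theta$. Then
$$y_iy_j\,\bar m_i\cdot\bar m_j\ge\big(1-\tfrac23-\tfrac19\big)\|\theta\|^2>0.$$
This determines the two label classes, and the larger one is negative. ∎

Every attack begins with Lemma 2, and we analyze the rest assuming that it succeeded. A *probe* $w\in D_M$ sends $z_i=y_iw$ for $i\in\mathcal S$, and zero otherwise, with $R=1$. Whatever the batch, the client applies the map
$$F_w(u)=u-\alpha\ell'(u\cdot w)\,w,\qquad F_w'(u)=\mathrm{Id}-\alpha\ell''(u\cdot w)\,ww^\top.\tag{4}$$
Multiplying each returned message by $y_i/\alpha$ and averaging over the batch, the server observes
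$$Y=-\ell'(u\cdot w)\,u+\zeta,\qquad\zeta\sim\mathcal N\big(0,\sigma^2\mathrm{Id}/(\alpha^2B)\big).\tag{5}$$

Zero probes leave the model unchanged and have mean $au$. For any fixed failure probability and $\eta\le1$, averaging $O(\eta^{-2})$ of them estimates the current model within $\eta$. We call this a *reading* of accuracy $\eta$. If the model is zero, the noise is absent and the reading is exact.

A *program* is a finite composition of maps $F_w$. A map is *attainable* if it is a limit of programs, with values and first derivatives converging uniformly on compact sets. Composition is continuous under this convergence, so compositions and limits of attainable maps are attainable.

**Lemma 3.** *All translations, and all scalings by factors in $(0,1]$, are attainable. For $0<m\le M$, so is the map $H_m$ that applies*
$$h_m(x)=x-\alpha m\big(\ell'(mx)-\ell'(0)\big)$$
*to every coordinate.*

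*Proof.* Given $b\in\mathbb R^k$ and large $n$, put $w=b/(\alpha an)$ and $A_{b,n}=F_w^{\circ n}$. Each step moves a point by at most $\|b\|/(an)$, so bounded sets have bounded orbits. On those orbits, (4) gives
$$F_w(u)=u+b/n+O(n^{-2}),\qquad F_w'(u)=\mathrm{Id}+O(n^{-2}).$$
Thus $A_{b,n}$ converges to translation by $b$. The convergence is uniform for bounded $b$, and $A_{b,n}$ is continuous in $b$.

Following $F_{me_j}$ with translation by $-\alpha am\,e_j$ applies $h_m$ to coordinate $j$ alone. Composing over $j$ gives $H_m$.

Finally, fix $s>0$ and choose $m$ with $\alpha\kappa m^2=s/n$. For large $n$ we have $h_m(0)=0$ and $0\le h_m'\le1$, so iteration does not increase $|x|$. Uniformly on compact sets, $h_m'=1-(s/n)(1+o(1))$. Hence $H_m^{\circ n}$ converges to scaling by $e^{-s}$. ∎

### A.4 Proof of Theorem 3

Let $\gamma=2-\Lambda$, and let $c\in(0,1)$ be a small constant chosen below. Until it is chosen, implied constants do not depend on it.

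If $\gamma>c$, one reading of accuracy $\rho$ proves the theorem. So assume $\gamma\le c$, which implies $M=\Theta(1)$. For a large integer $n$, set
$$\eta=\sqrt{c/n},\qquad K=\min\{n,\lfloor c/\gamma\rfloor\},\qquad b=\alpha aM,$$
with $K=n$ if $\gamma=0$.

**The probes.** Take a reading $\bar u_0$ of accuracy $\eta$ and failure probability $\delta/4$, and project it onto $D_1$. This costs $O(n/c)$ interactions. All later probes depend only on $\bar u_0$.

The server applies these probes to $\bar u_0$ to compute a *reference trajectory* $\bar u_t$. It also maintains an orthogonal matrix $Q$, initially the identity. For each $j=1,\dots,k$, it performs two phases.

1. *Move.* Choose a point $q$ of norm $\sqrt n$ orthogonal to $Qe_j$, which is possible because $k\ge2$. Move the reference straight to $q$, using probes of length $c/\sqrt n$ directed toward $q$. By continuity, the last probe can be shortened to land exactly on $q$. Leave $Q$ unchanged.

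2. *Spin.* Orient the plane spanned by $q$ and $Qe_j$ so that $Qe_j$ is the positive quarter turn of $q/\|q\|$. Repeat the following $K$ times. Let $\nu_t$ be the positive quarter turn of $\bar u_t/\|\bar u_t\|$, send the probe $M\nu_t$, and replace $Q$ by $U_tQ$, where $U_t=\mathrm{Id}-2\nu_t\nu_t^\top$.

During a spin, $\bar u_{t+1}=\bar u_t+b\nu_t$, so $\|\bar u_t\|^2$ increases by $b^2$ per step. The reference therefore always has norm at most $C_0\sqrt n$, where $C_0=\sqrt{1+b^2}$. Each full probe in a move advances it by at least $\alpha|\ell'(C_0)|c/\sqrt n$. Thus each move, and the whole attack, takes $O(n/c)$ interactions.

**The error is almost preserved.** For $x\in D_\eta$, let $\bar u_t+X_t(x)$ be the trajectory starting from $\bar u_0+x$. Since $\Lambda\le2$, every Jacobian in (4) has norm at most one. Hence $\|X_t(x)\|\le\eta$.

In a move, each Jacobian is $\mathrm{Id}+O(c^2/n)$. In a spin, $\bar u_t\cdot\nu_t=0$ and $\ell'''(0)=0$, so each Jacobian is
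$$\mathrm{Id}-\alpha M^2\ell''\big(M\nu_t\cdot X_t(x)\big)\nu_t\nu_t^\top=U_t+O(\gamma+\eta^2).$$
The errors over all steps sum to $O\big((n/c)(c^2/n)+K\gamma+K\eta^2\big)=O(c)$. Let $Q_t$ be the value of $Q$ at time $t$. Telescoping products of matrices of norm at most one gives
$$\|X_t'(x)-Q_t\|=O(c)\qquad\text{for all }t\text{ and all }x\in D_\eta.\tag{6}$$

**Each spin measures one coordinate.** Index the steps of spin $j$ by $t=0,\dots,K-1$, so that $Q_0e_j=\nu_0$. Then $Q_t^\top\nu_t=Q_0^\top g_t$, where $g_t=U_0\cdots U_{t-1}\nu_t$.

In the plane of the spin, $\nu_{t+1}=\mathrm{Rot}(\theta_t)\nu_t$, where the angles $\theta_t=\arctan(b/\|\bar u_t\|)$ decrease. Every planar reflection $U$ satisfies $U\,\mathrm{Rot}(\theta)=\mathrm{Rot}(-\theta)\,U$, and $U_t\nu_t=-\nu_t$. Therefore
$$g_{t+1}=-\mathrm{Rot}\big((-1)^{t+1}\theta_t\big)\,g_t .$$
An alternating partial sum of the $\theta_t$ has magnitude at most $\theta_0\le b/\sqrt n$. It follows that
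$$\big\|(-1)^tQ_t^\top\nu_t-e_j\big\|\le b/\sqrt n.\tag{7}$$

Define $\Psi:D_\eta\to\mathbb R^k$ by
$$\Psi_j(x)=\frac1K\sum_{t=0}^{K-1}(-1)^t\,\nu_t\cdot X_t(x),$$
where the sum runs over spin $j$. By (6) and (7), $\|\Psi'-\mathrm{Id}\|=O(c+n^{-1/2})$. Now fix $c$ so that this is at most $1/2$ for all large $n$. Since $D_\eta$ is convex,
$$\|\Psi(x)-\Psi(\tilde x)\|\ge\tfrac12\|x-\tilde x\|\qquad(x,\tilde x\in D_\eta).\tag{8}$$

**Estimation.** Condition on a successful initial reading, so that $x=u-\bar u_0\in D_\eta$. During a spin, $\|\bar u_t\|\ge\sqrt n$. The true model $u_t=\bar u_t+X_t(x)$ is nonzero and satisfies
$$-\ell'(M\nu_t\cdot u_t)=a-\kappa M\,\nu_t\cdot X_t(x)+O(1/n),\qquad\frac{u_t\cdot\bar u_t}{\|\bar u_t\|^2}=1+O(1/n).$$
By (5), the server can compute
$$Z_t\triangleq\frac1{\kappa M}\left(a-\frac{Y_t\cdot\bar u_t}{\|\bar u_t\|^2}\right)=\nu_t\cdot X_t(x)+O(1/n)+\xi_t,$$
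where the $\xi_t$ are independent centered Gaussians of variance $O(1/n)$.

Let $\hat\Psi_j$ be the average of $(-1)^tZ_t$ over spin $j$. Since $1/K\le1/n+2\gamma/c$,
$$\mathbb E\|\hat\Psi-\Psi(x)\|^2=O\big(n^{-2}+(nK)^{-1}\big)=O\big(n^{-2}+\gamma/n\big).$$
Choose $\hat x\in D_\eta$ minimizing $\|\hat\Psi-\Psi(\hat x)\|$, and output $\hat u=\bar u_0+\hat x$. By (8), $\|\hat x-x\|\le4\|\hat\Psi-\Psi(x)\|$.

Take $n=\lceil C(\rho^{-1}+\gamma\rho^{-2})\rceil$ for a large constant $C$. Markov's inequality then gives $\|\hat u-u\|\le\rho$ with probability at least $1-\delta/2$. Including Lemma 2 and the initial reading, the failure probability is at most $\delta$. ∎

### A.5 Proof of Theorem 4

Say that a map $P$ has *gain* $\mu$ on a set if $\|P(x)-P(\tilde x)\|\ge\mu\|x-\tilde x\|$ throughout that set.

**Lemma 4.** *In either case of Theorem 4, for every sufficiently small $r>0$, there are constants $\lambda>1$ and $\mu,\eta>0$, and a finite $\eta/2$-net $\Gamma\subset D_r$ of $D_r$, with the following property. For each $q\in\Gamma$, a routine of bounded expected length applies to the model a map $P:D_r\to D_r$, which the server knows when the routine ends. This map has gain $\mu$ on $D_r$ and gain $\lambda$ on $D_r\cap(q+D_{2\eta})$.*

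*Proof.* Consider finitely many $C^1$ maps $E_j$ such that
$$E_j(0)=0,\qquad E_j'(0)=\pm\mathrm{Id},\qquad\|E_j(x)\|<\|x\|\ \text{ for small }x\ne0.\tag{9}$$
For small $r$, each maps $D_{2r}$ into itself with gain $1/2$. Given $r_0\in(0,2r)$, compactness shows that they all reduce norms by a fixed factor on the annulus $r_0\le\|x\|\le2r$. Hence, for some $n$, every composition of $n$ of them maps $D_{2r}$ into $D_{r_0}$.

Let $W$ range over finitely many $C^1$ maps with $W(0)=0$ and $W'(0)=s\,\mathrm{Id}$ for some $|s|>1$. Choose $r_0$ so that each $W$ has positive gain on $D_{r_0}$ and maps it into $D_{r/2}$. Then each of the finitely many maps
$$G=W\circ E_{j_n}\circ\cdots\circ E_{j_1}$$
has positive gain on $D_{2r}$ and maps it into $D_{r/2}$. Moreover $G'(0)=\pm s\,\mathrm{Id}$. For small $\eta\le r$, all these maps therefore have gain greater than one on $D_{2\eta}$.

We now supply $E_j$ and $W$.

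*Case (a).* Let $m=\sqrt{2/(\alpha\kappa)}<M$. Use the single map $E_1=H_m$, together with $W=H_M$; both are attainable by Lemma 3. We have $h_m'(x)=1-2\ell''(mx)/\kappa$. This equals $-1$ at zero and lies in $(-1,0)$ for small $x\ne0$, because $\ell''$ is analytic, nonconstant and maximized at zero. Thus (9) holds. Also $W'(0)=(1-\Lambda)\mathrm{Id}$, and $|1-\Lambda|>1$.

*Case (b).* Send zeros with $R=2$. The first step leaves $u$ unchanged and sets $z_i=\alpha ay_iu$ on its batch. If the two batches share $j$ items, the second step applies
$$W_j(u)=\Big(1+\frac jB\,\alpha^2a\,\big|\ell'(\alpha a\|u\|^2)\big|\Big)u .$$
If $u\ne0$, exactly $2B-j$ item vectors change, so the server learns $j$. If $u=0$, nothing changes, and the server may take $j=B$, since $W_B(0)=0$.

The map $W_0$ is the identity, and $j\ge1$ has probability at least $B/N$. The server repeats the interaction until $j\ge1$. Put $c_j=1+j\alpha^2a^2/B$, so that $W_j'(0)=c_j\mathrm{Id}$ with $c_j>1$. Since $|\ell'(z)|<a$ for $z>0$, the maps $E_j=W_j/c_j$ satisfy (9). Each consists of $W_j$ followed by an attainable scaling, which the server selects after seeing $j$. For the final factor $W$, it omits the scaling.

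In both cases, choose a finite net $\Gamma$ and consider the finitely many maps $x\mapsto G(x-q)$ on $D_r$, for $q\in\Gamma$. Replace the translation and every other attainable factor by a sufficiently accurate program. The resulting maps $P$ are uniformly close to these maps, together with their derivatives. Since $D_r$ is convex, the approximation errors have arbitrarily small Lipschitz constants. The required inclusion and gains therefore persist, with slightly smaller constants. ∎

**The attack.** Take $r\le1$ as in Lemma 4. If the client clips, take $r$ below the clipping radius. Clipping then affects neither the maps (4) nor readings taken in $D_r$.

By Lemma 3, some program $\Phi_0$ approximating scaling by $r/2$ maps $D_1$ into $D_r$ with gain $r/4$. Apply it. Fix $\xi>0$ so small that $\theta\triangleq1/\lambda+\xi/\mu<1$, and repeat the following stage.

1. Take a reading of accuracy $\eta/4$ with failure probability at most $\xi$.
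2. Run the routine of Lemma 4 for the point $q\in\Gamma$ closest to the reading.

Each stage has bounded expected length. Let $\Phi_t:D_1\to D_r$ be the total map applied after $t$ stages. The server knows this map.

**Separation.** For the true initial model $u$, define
$$d_t=\min\big\{\|\Phi_t(\tilde u)-\Phi_t(u)\|:\tilde u\in D_1,\ \|\tilde u-u\|\ge\rho\big\}.$$
Then $d_0\ge r\rho/4$, and $d_{t+1}\ge\mu d_t$ always holds.

If the reading succeeds, $q$ is within $\eta$ of $\Phi_t(u)$. A competitor within $\eta$ of $\Phi_t(u)$ then has its distance multiplied by at least $\lambda$. Every other competitor ends at distance at least $\mu\eta$. Thus $d_{t+1}\ge\min\{\lambda d_t,\mu\eta\}$ on success, and
$$\mathbb E\big[d_{t+1}^{-1}\,\big|\,\text{first }t\text{ stages}\big]\le\theta\,d_t^{-1}+\frac1{\mu\eta}.$$
After $t=\lceil\ln(4/(r\rho))/\ln(1/\theta)\rceil$ stages, we obtain
$$\mathbb E\,d_t^{-1}\le C_1\triangleq1+\frac1{\mu\eta(1-\theta)}.$$
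By Markov's inequality, $d_t\ge\delta/(4C_1)$ with probability at least $1-\delta/4$.

**Estimation.** Take a final reading $\hat x$ of accuracy $\delta/(10C_1)$ and failure probability $\delta/4$. Its cost does not depend on $\rho$. Output a point $\hat u\in D_1$ minimizing $\|\Phi_t(\hat u)-\hat x\|$. On the two good events,
$$\|\Phi_t(\hat u)-\Phi_t(u)\|\le\frac{\delta}{5C_1}<d_t,$$
which forces $\|\hat u-u\|<\rho$.

The expected number of interactions is $O(\ln(1/\rho))$. Stopping at $4/\delta$ times this bound adds at most $\delta/4$ to the failure probability. Including Lemma 2, the total is at most $\delta$. ∎

### A.6 Proof of Proposition 1

Run the attack with accuracy $\rho/2$, and let $q$ be the projection of its output onto $D_1$.

On success, we may assume that the client's current model lies in $D_1$. This already holds after a single reading, and after the attack of Theorem 4. After the spins of Theorem 3, one further move takes the reference to the origin, and the true model remains within $\eta\le1$ of it.

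By Lemma 3, there is a program $V$ with $V(D_3)\subseteq D_1$ and $\|V'\|\le1/4$ on $D_3$. Fix $n$ so that the translation programs from that lemma satisfy
$$\|A_{b,n}(x)-x-b\|\le1,\qquad\|A_{b,n}'(x)\|\le2\qquad(b\in D_3,\ x\in D_1).$$
The continuous map $b\mapsto b+q-A_{b,n}(V(q))$ takes values within distance one of $q-V(q)\in D_2$. It therefore maps $D_3$ into itself, and has a fixed point $b$ by Brouwer's theorem.

The program $A_{b,n}\circ V$ fixes $q$ and is $\frac12$-Lipschitz on $q+D_2$, a ball containing $D_1$. Its length does not depend on $q$ or $\rho$. Repeating it $\lceil\log_2(4/\rho)\rceil$ times brings the model within $\rho/2$ of $q$, and hence within $\rho$ of its initial value. This takes $O(\ln(1/\rho))$ further interactions, which is within the budgets of both theorems. ∎
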